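# Stochastic adaptive learning with diverse learning speeds in games with a unique correlated equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study logit learning by randomly matched players in finite normal form games with any number of player types. The model allows committed players and any degree of foregone payoff information, including none, and its weighting parameters decrease like powers of time. A population is diverse if, whoever her opponents are, a matched player is unlikely to come from any one band of learning speeds. We prove that if the game has a unique correlated equilibrium and the precision is high enough, then in every sufficiently diverse population the choice probabilities of all adaptive players almost surely converge to the logit quantal response equilibrium, provided that any committed players follow it. The equilibrium may be mixed, and the diversity required depends only on the game and the precision. For almost every game, uniqueness of the correlated equilibrium is also necessary for this conclusion. In two-player games, we obtain a corresponding condition, again exact for almost every game, on how often diverse learners must meet committed players in order to adopt their strict Nash convention.

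*Keywords:* Adaptive learning; heterogeneous learning speeds; correlated equilibrium; quantal response equilibrium; committed players

*JEL classification:* C72; D83

## 1 Introduction

Most models of learning in games let everybody learn at roughly the same pace. Actual populations are different. A commuter faces a given traffic situation every day and a visitor once a year, and some people forget faster than others. To a fast learner, a much slower one is almost a committed player, that is, a player whose behaviour never changes.

Funai (2023) studies logit learners who are randomly matched with one another and with committed players. He asks whether their behaviour converges, which equilibrium concept describes it, and whether one particular equilibrium is reached. His almost sure convergence results need full information on foregone payoffs. Their hypotheses also make the equilibrium actions strictly dominant once meetings with committed players are taken into account. Some restriction is needed, since learning can cycle even when the Nash equilibrium is unique (Shapley, 1964).

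In this paper, we determine, up to a null set, the games in which one equilibrium is learned almost surely whenever learning speeds are sufficiently diverse. They are the games with a unique *correlated* equilibrium.

In particular, we first fix a game with a unique correlated equilibrium and a sufficiently high precision. We show that in every sufficiently diverse population, each adaptive player's choice probabilities almost surely converge to the logit quantal response equilibrium (McKelvey and Palfrey, 1995; LQRE hereafter). Committed players need not be present, but those who are must follow that equilibrium. The result concerns period-by-period behaviour, with no time averaging and no residual error. It holds for any number of player types, and even for players who observe nothing but their own realised payoffs. The games covered form an open set, which contains all strictly dominance solvable games and generic two-player zero-sum games (Viossat, 2008a).

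We then prove a converse. In almost every game with more than one correlated equilibrium, at high precision, there are arbitrarily diverse populations which lock into correlated play with positive probability. Lastly, for two-player games, we turn both results into a condition under which committed players pass on their convention.

The proof of convergence compares two estimates. First, in a diverse population, little of the fluctuation that a typical player faces takes place near her own time scale. Her assessment errors are therefore nearly uncorrelated with her behaviour. Second, if the correlated equilibrium is unique, the population can stay away from equilibrium only if these errors *are* correlated with behaviour. Both estimates are quadratic in the distance from equilibrium, so a finite amount of diversity forces that distance to zero. The amount given by the proof is large, and we do not try to minimise it.

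Section 2 presents the result for rock–paper–scissors games. Section 3 treats general games and populations, and Section 4 gives the converse and the application to committed players. Section 5 discusses earlier work, and Section 6 concludes. Proofs are in the appendices.

## 2 The simplest case: rock–paper–scissors games

Consider the game in Figure 1, where $A,B\ge 0$ and $A+B>0$. It is zero-sum when $A=B$, and it is a version of Shapley's game when $B=0$.

Figure 1: Rock–paper–scissors game

| | R | P | S |
|---|---|---|---|
| R | $0,0$ | $-B,A$ | $A,-B$ |
| P | $A,-B$ | $0,0$ | $-B,A$ |
| S | $-B,A$ | $A,-B$ | $0,0$ |

There are $K$ row players and $K$ column players. In each period, one of each is drawn, independently, to play the game. Player $i$ holds a vector $Q_{n,i}$ of payoff assessments in period $n$. Her choice probabilities are $x_{n,i}=\phi(Q_{n,i})$, where
$$\phi(Q)_a=\frac{e^{\sigma Q_a}}{\sum_b e^{\sigma Q_b}}$$
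is the logit rule with precision $\sigma>0$. After playing, she moves the assessment of each action a fraction $\lambda_{n,i}$ of the way towards the payoff that it would have earned. The uniform distribution is an LQRE for every $\sigma$.

**Proposition 1.** Fix $A$, $B$ and $\sigma>0$. There exists $\overline K$ such that the following hold for any initial assessments.

(i) If players are drawn uniformly, $\lambda_{n,i}=1/(n+1)$ and $\sigma|A-B|>6$, then for any $K$ the choice probability profile converges with probability zero.

(ii) If players are drawn uniformly, $K\ge\overline K$ and $\lambda_{n,i}=(n+1)^{-\rho_i}$, where the exponents $\rho_i\in(1/2,1]$ are distinct within each side, then every $x_{n,i}$ almost surely converges to the uniform distribution.

(iii) The same convergence holds if $K\ge\overline K$, $\lambda_{n,i}=1/(n+1)$ and the $k$-th player of each side is drawn with probability proportional to $1/k$.

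*Proof.* See Appendix C. □

Part (i) is the familiar instability, included for comparison. The players in (i) and (iii) use the same rule and differ only in how often they play.

One might try to prove (ii) by freezing the slower players and showing that the faster ones converge to a unique response. This does not work. Let $A=1$ and $B=0$, and freeze three quarters of each side at $(5/12,0,7/12)$. The remaining players then have two strict equilibria, (R, P) and (P, R). Our argument instead treats all speeds at once.

## 3 Generalisation

### 3.1 Finite normal form games

There are types $\tau=1,\dots,m$, where $m\ge2$, with finite action sets $S_\tau$ and payoff functions $\pi_\tau$ on $S=\prod_\tau S_\tau$. We write $\pi_\tau(\cdot,x_{-\tau})$ for the vector of expected payoffs against mixed actions $x_{-\tau}$, and $|\cdot|$ for the Euclidean norm.

**Definition 1.** An LQRE is a profile $x^\sigma$ such that $x^\sigma_\tau=\phi(Q^\sigma_\tau)$ for each $\tau$, where $Q^\sigma_\tau:=\pi_\tau(\cdot,x^\sigma_{-\tau})$. A correlated equilibrium (Aumann, 1974) is a distribution $\mu$ on $S$ such that each action $a$ with positive marginal probability is a best reply to $\mu(\cdot\mid a)$. It is *strict* if each such action is the only best reply.

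Each type has a finite set of players, and each player is adaptive or committed. A *match* $g$ consists of one player of each type. In each period, match $g$ is drawn with probability $p_g$, independently of the past. We assume that $p_i:=\sum_{g\ni i}p_g>0$ for every player $i$. Removing a player $i$ from a match leaves a *group of opponents* $h$. We write $g=(i,h)$ and $p_h:=\sum_i p_{(i,h)}$, and we ignore groups with $p_h=0$. When $m=2$, a group is a single player.

Matched players choose independently. A committed player uses a fixed mixed action, and an adaptive player uses $x_{n,i}=\phi(Q_{n,i})$. Initial assessments are fixed but arbitrary. If adaptive player $i$ of type $\tau$ is matched and profile $s$ is played, then for each $a\in S_\tau$,
$$Q_{n+1,i,a}=Q_{n,i,a}+\lambda_{n,i}\,\gamma_{i,a,s_\tau}\big(\pi_\tau(a,s_{-\tau})-Q_{n,i,a}\big).\tag{1}$$
Unmatched players keep their assessments.

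The number $\gamma_{i,a,b}\in[0,1]$ measures how much $i$ learns about action $a$ by playing $b$, and $\gamma_{i,a,a}=1$. This is the general rule of Funai (2023, Section 4), with player-specific weights. If every $\gamma_{i,a,b}$ equals one, it is a weighted form of stochastic fictitious play (Fudenberg and Kreps, 1993). If $\gamma_{i,a,b}=0$ for $a\ne b$, it is payoff assessment learning (Sarin and Vahid, 1999; Cominetti et al., 2010).

Throughout, the weights $\lambda_{n,i}\in(0,1]$ are deterministic and satisfy
$$n^{\rho_i}\lambda_{n,i}\to\overline\lambda_i\in(0,\infty)\quad\text{for some }\rho_i\in(1/2,1].\tag{2}$$

### 3.2 Diverse populations

The *speed* of adaptive player $i$ is the function $\alpha_i(t):=p_i\overline\lambda_i t^{-\rho_i}$. For $\varepsilon\in(0,1)$, her *$\varepsilon$-band* is the set of adaptive players $j$ of her type such that
$$1\le\lim_{t\to\infty}\alpha_j(t)/\alpha_i(t)\le1/\varepsilon .$$

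**Definition 2.** A population is *$\varepsilon$-diverse* if $\sum_{j\in\mathcal I}p_{(j,h)}\le\varepsilon p_h$ for every $\varepsilon$-band $\mathcal I$ and every group of opponents $h$ that contains an adaptive player.

Here are three examples.

(a) Players of the same type have distinct exponents, and no group is completed by any one adaptive player with conditional probability above $\varepsilon$.

(b) All players use the same weights. Each type has $K$ players, the types are drawn independently, and the $k$-th player is drawn with probability proportional to $1/k$. A band then has probability at most $(1+\log(1/\varepsilon))/\log K$, so the population is $\varepsilon$-diverse for large $K$.

(c) There are two types, and each adaptive player, when matched, meets an adaptive player with probability at most $\varepsilon$.

Example (c) is the kind of hypothesis used by Funai (2023). Definition 2 allows meetings between learners to be frequent, and asks only that meetings with learners in any one band be rare. Our main result is the following.

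**Proposition 2.** Suppose that $\pi$ has a unique correlated equilibrium. Then there exists $\overline\sigma$ such that for each $\sigma>\overline\sigma$, the LQRE $x^\sigma$ is unique and there exists $\varepsilon>0$, depending only on $\pi$ and $\sigma$, with the following property. In every $\varepsilon$-diverse population whose committed players, if any, follow $x^\sigma$,
$$Q_{n,i}\to Q^\sigma_\tau\quad\text{and}\quad x_{n,i}\to x^\sigma_\tau\qquad\text{almost surely}$$
for every type $\tau$ and every adaptive player $i$ of that type.

*Proof.* See Appendix C. □

A unique correlated equilibrium is necessarily the unique Nash equilibrium, and $x^\sigma$ approaches it as $\sigma\to\infty$. The same $\varepsilon$ serves for all numbers of players, matching probabilities, information parameters $\gamma$ and initial assessments.

### 3.3 Two lemmas

Fix an LQRE $x^\sigma$ and a square matrix $L_\tau$ indexed by $S_\tau$ for each type. Give each committed player of type $\tau$ the notional assessment $Q^\sigma_\tau$. For a player $i$ of type $\tau$ and a group $h$ of opponents for that type, let $x_i=\phi(Q_i)$, $x_h=(x_j)_{j\in h}$ and
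$$q_i:=Q_i-Q^\sigma_\tau,\qquad z_h:=\pi_\tau(\cdot,x_h)-Q^\sigma_\tau,$$
$$w_i:=\sum_h\frac{p_{(i,h)}}{p_i}z_h,\qquad f_i:=L_\tau^\top(x_i-x^\sigma_\tau).$$
Thus $w_i-q_i$ is the gap between $i$'s true expected payoffs and her assessments, and $f_i$ is a function of her own behaviour. Committed players have $q_i=f_i=0$.

Let $\overline\pi:=\max_{\tau,s}|\pi_\tau(s)|$. We call assessments *admissible* if all their entries lie in $[-\overline\pi-1,\overline\pi+1]$. The first lemma reduces convergence to a static inequality.

**Lemma 1.** Fix $\pi$, $\sigma$, $x^\sigma$, $(L_\tau)$ and $\kappa>0$. There exists $\varepsilon>0$ with the following property. Suppose that a population is $\varepsilon$-diverse, that its committed players follow $x^\sigma$, and that
$$\sum_i p_i\,f_i\cdot(w_i-q_i)\ \ge\ \kappa\Big(2\sum_h p_h|z_h|^2-\sum_i p_i|q_i|^2\Big)\tag{3}$$
for all admissible assessments of the adaptive players. Then every $q_{n,i}$ almost surely converges to zero.

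*Proof.* See Appendix A. □

The second lemma supplies such an inequality for a single match. We let the game vary with $\sigma$ for use in Section 4.1.

**Lemma 2.** Let $v$ be a game with a unique correlated equilibrium, and let $v^\sigma\to v$ as $\sigma\to\infty$. Let $x^\sigma$ be an LQRE of $v^\sigma$ at precision $\sigma$, with payoff vectors $Q^\sigma$, and let $\mathcal B\subset\prod_\tau\mathbb R^{S_\tau}$ be bounded. There exists $c>0$ such that for every large $\sigma$ there are matrices $L_\tau$ satisfying
$$\Phi(Q):=\sum_\tau(x_\tau-x^\sigma_\tau)^\top L_\tau\big(v^\sigma_\tau(\cdot,x_{-\tau})-Q_\tau\big)\ \ge\ \frac c\sigma|x-x^\sigma|^2-e^{-c\sigma}|Q-Q^\sigma|^2\tag{4}$$
for all $Q\in\mathcal B$, where $x_\tau=\phi(Q_\tau)$.

*Proof.* See Appendix B. □

## 4 Locking into a correlated equilibrium

The matching process can itself act as a correlating device, since players of the same type may meet different opponents. We use this to show that the hypothesis of Proposition 2 is essentially necessary. Fix the action sets, and identify games with points of $\mathbb R^{m|S|}$.

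**Lemma 3.** Outside a closed set of Lebesgue measure zero, every game has either a unique correlated equilibrium or a strict correlated equilibrium which is not a point mass.

*Proof.* See Appendix D. □

**Proposition 3.** Suppose that $\pi$ lies outside the null set of Lemma 3 and has more than one correlated equilibrium. Then there exists $\overline\sigma$ such that for each $\sigma>\overline\sigma$ and each $\varepsilon\in(0,1)$, there is an $\varepsilon$-diverse population with the following properties.

(i) There are no committed players, and every match has positive probability.

(ii) For any $\gamma$ and any initial assessments, with positive probability the choice probabilities converge to a limit at which two players of the same type put probability above $2/3$ on different actions.

*Proof.* See Appendix E. □

Therefore, **for almost every finite game, the conclusion of Proposition 2 holds if and only if the correlated equilibrium is unique.**

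The null set cannot be removed. In Shapley's game, the uniform distribution on the six off-diagonal profiles is a second correlated equilibrium. Nevertheless, Appendix C verifies (3) for that game in every population.

### 4.1 With committed players

When there are several correlated equilibria, committed players can still select one. Let $m=2$ and let $s^*$ be a strict Nash equilibrium. Let $x^\sigma$ be LQREs converging to $s^*$, which exist by Funai (2023, Proposition 3). For $p\in(0,1)$, consider his auxiliary game
$$\pi^p_\tau(s):=p\,\pi_\tau(s)+(1-p)\,\pi_\tau(s_\tau,s^*_{-\tau}).$$
A *$p$-population* is one in which committed players follow $x^\sigma$ and each adaptive player, when matched, meets an adaptive player with probability at most $p$.

**Proposition 4.** Fix $s^*$ and $p$.

(i) If $s^*$ is the only correlated equilibrium of $\pi^p$, then for each large $\sigma$ there exists $\varepsilon>0$ such that learning almost surely converges to $x^\sigma$ in every $\varepsilon$-diverse $p$-population.

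(ii) For all $\pi$ outside a closed null set, if $\pi^p$ has another correlated equilibrium, then for each large $\sigma$ and each $\varepsilon\in(0,1)$ there is an $\varepsilon$-diverse $p$-population in which learning converges to a different limit with positive probability.

*Proof.* See Appendix F. □

The condition in (i) can be checked by one linear programme: minimise the probability of $s^*$ over the correlated equilibria of $\pi^p$. The condition in Funai (2023, Proposition 4) makes $s^*$ strictly dominant in $\pi^p$, and so implies it. His result needs no diversity, while ours needs neither dominance nor foregone payoff information.

## 5 Literature Review

The model, the auxiliary game and the motivating questions come from Funai (2023). The lock-in argument of Appendix E follows his Section 4 and Benaïm and Hirsch (1999).

With a common learning speed, stochastic fictitious play converges in zero-sum, potential and supermodular games (Hofbauer and Sandholm, 2002; Benaïm and Faure, 2012). Hofbauer and Hopkins (2005) show that a mixed equilibrium of a two-player game is stable under all perturbed best response dynamics only if the game is equivalent to a zero-sum game. Viossat (2008b) shows that best response dynamics can eliminate every action used in correlated equilibrium. Fudenberg and Takahashi (2011) give conditions under which heterogeneous beliefs in a matched population leave the standard conclusions unchanged. For payoff assessment learning in general games, the contraction conditions of Cominetti et al. (2010) and Funai (2019) require low precision.

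The closest use of unequal speeds is by Leslie and Collins (2003, 2005), who build on Borkar (1997). They give each player her own time scale and obtain convergence in several cases, including Shapley's game. Their method requires the faster players to converge to a unique response whenever the slower ones are frozen. As Section 2 shows, this can fail in our setting. We also do not need infinitely separated time scales.

Calibrated learning and regret matching lead the empirical distribution of play to the set of correlated equilibria (Foster and Vohra, 1997; Hart and Mas-Colell, 2000). Procedures based on random search reach Nash equilibrium in generic games (Germano and Lugosi, 2007). These rules are designed for the purpose, whereas our players only average payoffs.

The idea that many time scales produce calibration through a telescoping sum comes from online learning. Dagan et al. (2024) and Peng and Rubinstein (2024) use it for swap regret, and Peng (2025) and Fishelson et al. (2025) use it for forecasting. There, one algorithm mixes over its own subroutines and obtains an additive bound on a time average. Step 4 of Appendix A adapts the idea to separate players on an arbitrary matching network. Our bound is proportional to the fluctuation itself, which is what permits exact convergence. Opposing a dynamic and a static quadratic inequality is in the spirit of Megretski and Rantzer (1997).

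The matrices in Lemma 2 come from the dual of the correlated equilibrium constraints, studied by Hart and Schmeidler (1989), Nau and McCardle (1990), Myerson (1997) and Viossat (2008a). We combine them with a standard entropy inequality for Markov chains (see Diaconis and Saloff-Coste, 1996).

## 6 Conclusion

At high precision, sufficiently diverse logit learners almost surely learn the LQRE of any finite game with a unique correlated equilibrium, provided that any committed players follow it. This holds whatever they observe about foregone payoffs. In almost every other game, some arbitrarily diverse population fails to do so with positive probability. Correlated equilibrium thus decides when an uncorrelated equilibrium is sure to be learned.

Two questions remain open. We have not found the least diversity that a given game requires. Also, our converse chooses the matching probabilities, so a particular scheme, such as uniform matching, may give convergence in a larger class of games.

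## Appendix A Proof of Lemma 1

Put $\delta:=\sqrt\varepsilon$. In this appendix, $C$ denotes constants depending only on $\pi$, $\sigma$ and $(L_\tau)$. The terms $o(1)$ and $O(1)$ may also depend on the population and the sample path.

**Step 1: removing the noise.** Let $R_i=R_i(Q_i)$ be the diagonal matrix whose $a$-th entry is $\sum_b\gamma_{i,a,b}\phi(Q_i)_b$. This entry lies between $\phi(Q_i)_a$ and 1. Since choices are conditionally independent, (1) becomes
$$Q_{n+1,i}=Q_{n,i}+\lambda_{n,i}\big(p_iR_i(Q_{n,i})(w_{n,i}-q_{n,i})+M_{n,i}\big),$$
where $M_{n,i}$ is a martingale difference. Each update is a convex combination, so the assessments and the $M_{n,i}$ are bounded. By (2), $\sum_n\lambda_{n,i}M_{n,i}$ converges almost surely. Fix a path on which all these series converge.

Let $Q_i(t)$, $t\ge1$, be the piecewise linear interpolation of $Q_{n,i}+\sum_{l\ge n}\lambda_{l,i}M_{l,i}$. Then $Q_i(t)-Q_{\lfloor t\rfloor,i}\to0$. Defining $q_i,z_h,w_i,f_i,R_i$ from the interpolated assessments, we have, for almost every $t$,
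$$\dot q_i=\alpha_i\big(R_i\,(w_i-q_i)+\xi_i\big),\qquad \xi_i(t)\to0.\tag{5}$$

Expected payoffs lie in $[-\overline\pi,\overline\pi]$, the diagonal of $R_i$ is bounded away from zero along the path, and $\int\alpha_i=\infty$. Hence (5) makes the assessments admissible for all large $t$. On admissible assessments, $R_i$ is $C$-Lipschitz, and its diagonal entries are at least some $r>0$ depending only on $\pi$ and $\sigma$.

**Step 2: an averaging scheme.** Suppose, for a contradiction, that the set $\mathcal J$ of adaptive players with $q_i\not\to0$ is nonempty. Take $i_0\in\mathcal J$ with the largest exponent, denoted by $\rho$, and put $\theta(t):=\int_1^t u^{-\rho}du$.

Choose times $t_k$ along which $|q_{i_0}(t_k)|$ is bounded away from zero, and let
$$I_k:=\{t:|\theta(t)-\theta(t_k)|\le k^2\}.$$
Take $t_k$ so large that $\min I_k>k$ and that, on $I_k$, all the $\xi_i$ and all the $q_i$ with $i\notin\mathcal J$ have norm at most $1/k$. Define
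$$\omega_k(t):=\frac{t^{-\rho}e^{-|\theta(t)-\theta(t_k)|/k}}{V_k},\qquad\langle y,\tilde y\rangle:=\int_{I_k}\omega_k\,y\cdot\tilde y\,dt,\qquad\|y\|^2:=\langle y,y\rangle .$$
Here $V_k$ is chosen so that
$$Y^2+Z^2=1,\qquad\text{where } Y^2:=\sum_ip_i\|q_i\|^2,\quad Z^2:=\sum_hp_h\|z_h\|^2 .$$
From now on, limits are taken as $k\to\infty$.

By (5), $q_{i_0}$ is Lipschitz as a function of $\theta$, so $V_k$ is bounded away from zero. Thus $\int_{I_k}\omega_k=O(k)$. It follows that $\|\xi_i\|=o(1)$ for every adaptive $i$, and that $\|q_i\|=o(1)$ and $\|f_i\|=o(1)$ for $i\notin\mathcal J$.

Call $\beta(t)=bt^{-\rho'}$ a *rate* if $b>0$ and $1/2<\rho'\le\rho$. Rates are totally ordered by setting $\beta\preceq\beta'$ when $\lim_{t\to\infty}\beta/\beta'\le1$. The speeds of players in $\mathcal J$ are rates. For any rate, $\omega_k/\beta=O(e^{-k})$ at the endpoints of $I_k$, and
$$\Big|\frac{d}{dt}\frac{\omega_k}{\beta}\Big|\le\frac{\omega_k}{b}\Big((\rho-\rho')t^{\rho'-1}+\frac1k\Big)=o(1)\,\omega_k$$
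uniformly on $I_k$. Integration by parts therefore gives, for bounded and locally Lipschitz $y$ and $\tilde y$,
$$\big|\langle\dot y/\beta,\tilde y\rangle+\langle y,\dot{\tilde y}/\beta\rangle\big|\le o(1)\,(1+\|y\|\,\|\tilde y\|).\tag{6}$$

**Step 3: moving averages.** Let $z$ be bounded and continuous with $\|z\|=O(1)$. For a rate $\beta$, let $y=K_\beta z$ solve $\dot y=\beta(z-y)$ with $y(1)=0$. The map $K_\beta$ is linear, and $|y|\le\sup|z|$.

By (6), $|\langle y,z-y\rangle|\le o(1)(1+\|y\|^2)$. This shows first that $\|y\|=O(1)$, and then that
$$\langle y,z\rangle=\|y\|^2+o(1),\qquad\|y\|\le\|z\|+o(1).\tag{7}$$

Now let $\beta\prec\beta'$, $\nu:=\lim_{t\to\infty}\beta/\beta'\in[0,1)$ and $y':=K_{\beta'}z$. Applying (6) with the rate $\beta'$ gives
$$\nu\langle z-y,y'\rangle+\langle y,z-y'\rangle=o(1).$$
By (7), this says that $(1+\nu)\langle y,y'\rangle=\nu\|y'\|^2+\|y\|^2+o(1)$. Hence
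$$\|y'\|^2-\|y\|^2=\frac{1+\nu}{1-\nu}\|y'-y\|^2+o(1)\ \ge\ \|y'-y\|^2+o(1).\tag{8}$$

**Step 4: using diversity.** For families indexed by $\mathcal J$, write $\langle y,\tilde y\rangle_*:=\sum_{i\in\mathcal J}p_i\langle y_i,\tilde y_i\rangle$, with norm $\|\cdot\|_*$. For $i\in\mathcal J$, define a slower and a faster average,
$$q_i^-:=K_{\delta\alpha_i}w_i,\qquad q_i^+:=K_{\alpha_i/\delta}w_i .$$
By Jensen's inequality and (7), $\|w\|_*\le Z$ and $\|q^\pm\|_*\le Z+o(1)$.

Put $E_h(\beta):=\|K_\beta z_h\|^2$. Jensen's inequality and (8) give
$$\|q^+-q^-\|_*^2\le\sum_h\sum_{i\in\mathcal J}p_{(i,h)}\big(E_h(\alpha_i/\delta)-E_h(\delta\alpha_i)\big)+o(1).$$
A group without adaptive players has $z_h=0$. For any other group, list the distinct rates in the inner sum as $\beta_1\prec\beta_2\prec\cdots$, and split each difference into increments $E_h(\beta_{l+1})-E_h(\beta_l)$. By (7) and (8), these increments are nonnegative up to $o(1)$, and their total is at most $\|z_h\|^2+o(1)$.

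The $l$-th increment occurs for the players $i$ with $\delta\alpha_i\preceq\beta_l\prec\beta_{l+1}\preceq\alpha_i/\delta$. All of them lie in the $\varepsilon$-band of the slowest among them, so the coefficient of this increment is at most $\varepsilon p_h$. Summing over $h$ gives $\|q^+-q^-\|_*^2\le\varepsilon Z^2+o(1)$, and so
$$\|q^+-q^-\|_*\le\delta+o(1).\tag{9}$$

**Step 5: errors are nearly orthogonal to behaviour.** Consider a family $y$ of bounded, locally Lipschitz functions such that $\|y\|_*\le C+o(1)$ and, for large $t$,
$$|\dot y_i|\le C\alpha_i\big(|w_i|+|q_i|+|q_i^-|+|\xi_i|\big).$$
Applying (6) with the rate $\alpha_i/\delta$ gives
$$\langle y_i,w_i-q_i^+\rangle=-\delta\langle\dot y_i/\alpha_i,q_i^+\rangle+o(1).$$
Summing over $i$ with weights $p_i$, and using the Cauchy–Schwarz inequality and (9), we obtain
$$|\langle y,w-q^-\rangle_*|\le C\delta+o(1).\tag{10}$$

Let $d_i:=q_i-q_i^-$. The families $d$, $Rd=(R_id_i)$ and $f$ all meet the conditions for (10). This follows from (5), from the Lipschitz dependence of $R_i$ and $f_i$ on $q_i$, and from the bounds $|f_i|\le C|q_i|$ and $|d_i|\le C$ for large $t$.

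Next, (5) gives
$$\dot d_i/\alpha_i=R_i(w_i-q_i^-)-R_id_i-\delta(w_i-q_i^-)+\xi_i ,$$
while (6) gives $\langle d_i,\dot d_i/\alpha_i\rangle=o(1)$. Hence, by (10),
$$r\|d\|_*^2\le\langle Rd,w-q^-\rangle_*-\delta\langle d,w-q^-\rangle_*+o(1)\le C\delta+o(1).$$
Thus $\|d\|_*\le C\sqrt\delta+o(1)$. Since $q=q^-+d$, this and (10) yield
$$Y\le Z+C\sqrt\delta+o(1),\qquad\langle f,w-q\rangle_*\le C\sqrt\delta+o(1).\tag{11}$$

**Step 6: the contradiction.** By the first part of (11),
$$2Z^2-Y^2=\tfrac12-\tfrac32(Y^2-Z^2)\ge\tfrac12-C\sqrt\delta+o(1).$$
Integrate (3) against $\omega_k$. Players outside $\mathcal J$ contribute $o(1)$ to the left-hand side. Using the second part of (11) and letting $k\to\infty$, we find
$$C\sqrt\delta\ge\kappa\big(\tfrac12-C\sqrt\delta\big).$$
This is false when $\delta$ is below a bound depending only on $C$ and $\kappa$. For such $\delta$, the set $\mathcal J$ is empty. □

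## Appendix B Proof of Lemma 2

A *generator* is a square matrix with nonnegative off-diagonal entries and zero row sums. In this appendix, positive constants $c,c_0,C$ do not depend on $\sigma$ or $Q$, and $\sigma$ is large from Step 3 onwards.

**Step 1: an entropy inequality.** Let $L$ be a generator and $\hat x$ a distribution with $\hat x^\top L=0$. Suppose that $\hat x_a\ge c_0$ for all $a$ and $L_{ab}+L_{ba}\ge c_0$ for all $a\ne b$. Given a vector $q$, let $y$ be the distribution with $y_a\propto\hat x_ae^{\sigma q_a}$, and put $r_a:=y_a/\hat x_a$. Since $\hat x^\top Lr=0$,
$$-\sigma\,y^\top Lq=\sum_{a\ne b}\hat x_aL_{ab}\Big(r_a\log\frac{r_a}{r_b}-r_a+r_b\Big)\ge\sum_{a\ne b}\hat x_aL_{ab}\big(\sqrt{r_a}-\sqrt{r_b}\big)^2 .$$
The inequality uses $\log u\ge1-1/u$ with $u=\sqrt{r_a/r_b}$. Moreover, $\min r\le1\le\max r\le1/c_0$ and $|y-\hat x|\le\max r-\min r$. Therefore
$$-y^\top Lq\ge\frac c\sigma|y-\hat x|^2.\tag{12}$$

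**Step 2: duality.** The unique correlated equilibrium $\mu^*$ of $v$ is the product distribution of its unique Nash equilibrium $x^*$. Let $T_\tau$ be the support of $x^*_\tau$, and put $T:=\prod_\tau T_\tau$ and $Q^*_\tau:=v_\tau(\cdot,x^*_{-\tau})$.

Viossat (2008a) proves that a unique correlated equilibrium of a finite game is a quasi-strict Nash equilibrium, meaning that no action outside its support is a best reply. So $Q^*_\tau$ is constant on $T_\tau$, and there is $\Delta>0$ such that $Q^*_{\tau,a}-Q^*_{\tau,b}\ge4\Delta$ whenever $a\in T_\tau$ and $b\notin T_\tau$.

Let $G=G(v)$ be the matrix with rows $(\tau,a,b)$, $a\ne b$, columns $s\in S$, and entries
$$\mathbb 1\{s_\tau=a\}\big(v_\tau(b,s_{-\tau})-v_\tau(s)\big).$$
The correlated equilibria are the distributions $\mu$ with $G\mu\le0$. By the strict complementarity theorem of Tucker (1956), for any real matrix $G$ there are vectors $\mu\ge0$ and $\ell\ge0$ such that
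$$G\mu\le0,\qquad G^\top\ell\ge0,\qquad\mu+G^\top\ell>0,\qquad\ell-G\mu>0 .$$
Here $\mu$ must be a multiple of $\mu^*$, and $0\le\ell^\top G\mu^*\le0$. It follows that:

- $G^\top\ell$ is zero on $T$ and positive off $T$;
- for $a\in T_\tau$, the entry $\ell_{\tau,a,b}$ is positive if $b\in T_\tau$ and zero otherwise.

Let $G_T(v)$ be the submatrix with $a,b\in T_\tau$ and $s\in T$. If $G_T(v)\nu=0$, then $\mu^*+t\nu$ is proportional to a correlated equilibrium for small $t$, because the constraints from $T_\tau$ to its complement are slack. So the kernel of $G_T(v)$ is spanned by $\mu^*$, and its rank is $|T|-1$.

**Step 3: adjusting the dual vector.** Every limit point of $x^\sigma$ is a Nash equilibrium of $v$, so $x^\sigma\to x^*$ and $Q^\sigma\to Q^*$. Let $\hat x_\tau$ be $x^\sigma_\tau$ conditioned on $T_\tau$, and define
$$\tilde v_\tau(a,s_{-\tau}):=v^\sigma_\tau(a,s_{-\tau})-v^\sigma_\tau(a,\hat x_{-\tau})+Q^*_{\tau,a}.$$
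Then $\tilde v\to v$ and $\tilde v_\tau(\cdot,\hat x_{-\tau})=Q^*_\tau$. In particular, $\bigotimes_\tau\hat x_\tau$ lies in the kernel of $G_T(\tilde v)$. Since rank is lower semicontinuous, $G_T(\tilde v)$ also has rank $|T|-1$. The kernel of its transpose therefore converges to that of $G_T(v)^\top$.

Project the entries of $\ell$ with $a,b\in T_\tau$ onto the kernel of $G_T(\tilde v)^\top$, and keep the other entries. The resulting vector converges to $\ell$. Let $L_\tau$ be the generators with these off-diagonal entries. They are bounded. For $a\in T_\tau$, they satisfy $L_{\tau,ab}\ge c_0$ if $b\in T_\tau\setminus\{a\}$, and $L_{\tau,ab}=0$ if $b\notin T_\tau$. The multilinear function
$$D(x):=\sum_\tau x_\tau^\top L_\tau\tilde v_\tau(\cdot,x_{-\tau})$$
is zero at pure profiles in $T$ and at least $c_0$ at all other pure profiles.

We claim that $\hat x_\tau^\top L_\tau=0$. Let $\zeta_\tau$ be the stationary distribution of $L_\tau$ on $T_\tau$. For $a\in T_\tau$,
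$$0=D(a,\zeta_{-\tau})=\big(L_\tau\tilde v_\tau(\cdot,\zeta_{-\tau})\big)_a .$$
Taking $a$ to maximise $\tilde v_\tau(\cdot,\zeta_{-\tau})$ on $T_\tau$ shows that this vector is constant there. Hence $\bigotimes_\tau\zeta_\tau$ lies in the one-dimensional kernel of $G_T(\tilde v)$, and $\zeta=\hat x$.

**Step 4: the estimate near equilibrium.** Put $q:=Q-Q^\sigma$, and let $y_\tau$ be $x_\tau$ conditioned on $T_\tau$. Then $y_{\tau,a}\propto\hat x_{\tau,a}e^{\sigma q_{\tau,a}}$, so (12) applies on $T_\tau$. Let $\eta$ denote any bound of the form $Ce^{-c\sigma}$. We can write
$$\Phi(Q)=\sum_\tau(x_\tau-x^\sigma_\tau)^\top L_\tau\big(\tilde v_\tau(\cdot,x_{-\tau})-\tilde v_\tau(\cdot,x^\sigma_{-\tau})-q_\tau\big).\tag{13}$$

Suppose that $|q|\le\Delta$. On this ball, each action outside $T_\tau$ has probability at most $e^{-\sigma\Delta}$. Hence $x-y$ and its derivative in $Q$ are bounded by $\eta$, while the derivatives of $x$ and $y$ are bounded by $C\sigma$. At $q=0$, we have $(x,y)=(x^\sigma,\hat x)$.

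It follows that replacing $(x,x^\sigma)$ by $(y,\hat x)$ changes each of the two vector factors in (13) by at most $\eta|q|$. Each factor has norm at most $C\sigma|q|$, so the sum changes by at most $\eta|q|^2$. Since $\hat x_\tau^\top L_\tau=0$, the new sum is
$$D(y)-\sum_\tau y_\tau^\top L_\tau(Q^*_\tau+q_\tau)=-\sum_\tau y_\tau^\top L_\tau q_\tau\ge\frac c\sigma|y-\hat x|^2 .$$
Finally, $|y-\hat x|^2\ge\frac12|x-x^\sigma|^2-\eta|q|^2$. This proves (4) when $|q|\le\Delta$, after decreasing $c$.

**Step 5: the estimate away from equilibrium.** Suppose that $Q\in\mathcal B$ and $|q|>\Delta$. Since $|x^\sigma-\hat x|\le\eta$, (13) gives
$$\Phi(Q)\ge D(x)-\sum_\tau\sum_a x_{\tau,a}\big(L_\tau(Q^*_\tau+q_\tau)\big)_a-\eta .$$
Let $u_\tau$ be the probability that $x_\tau$ puts outside $T_\tau$. Then $D(x)\ge(c_0/m)\sum_\tau u_\tau$. By (12), the terms with $a\in T_\tau$ contribute at least $(1-u_\tau)(c/\sigma)|y_\tau-\hat x_\tau|^2$.

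For $a\notin T_\tau$, put $k_a:=\max_bQ_{\tau,b}-Q_{\tau,a}$. Then
$$x_{\tau,a}\le e^{-\sigma k_a},\qquad\big(L_\tau(Q^*_\tau+q_\tau)\big)_a\le Ck_a+C|Q^*-Q^\sigma| .$$
If $Ck_a\le c_0/(4m)$, this term contributes at least $-c_0x_{\tau,a}/(2m)$. Otherwise it contributes at least $-\eta$. Hence
$$\Phi(Q)\ge\sum_\tau\Big(\frac{c_0}{2m}u_\tau+\frac c\sigma(1-u_\tau)|y_\tau-\hat x_\tau|^2\Big)-\eta .$$
By convexity, $|x_\tau-\hat x_\tau|^2\le(1-u_\tau)|y_\tau-\hat x_\tau|^2+2u_\tau$. Thus $\Phi(Q)\ge(c/\sigma)|x-x^\sigma|^2-\eta$. Since $\eta\le\eta|q|^2/\Delta^2$, inequality (4) follows after decreasing $c$. □

## Appendix C Proofs of Propositions 1 and 2

**Proposition 2.** Choose an LQRE $x^\sigma$ for each $\sigma$; one exists by Brouwer's theorem. Apply Lemma 2 with $v^\sigma=v=\pi$ and with $\mathcal B$ the set of admissible assessments.

Payoffs are multilinear, so there is $\Lambda>0$, depending only on $\pi$, such that in every match $g$,
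$$\sum_{i\in g}|z_{g\setminus i}|^2\le\Lambda|x_g-x^\sigma|^2 .$$
Put $\kappa:=c/(2\Lambda\sigma)$, which exceeds $e^{-c\sigma}$ for large $\sigma$. Then (4) gives
$$\sum_{i\in g}f_i\cdot(z_{g\setminus i}-q_i)\ge\kappa\sum_{i\in g}\big(2|z_{g\setminus i}|^2-|q_i|^2\big).\tag{14}$$
Multiplying by $p_g$ and summing gives (3) in every population whose committed players follow $x^\sigma$. Lemma 1 then gives convergence.

If the assessments in a match are the payoff vectors of any LQRE, then $z_{g\setminus i}=q_i$, and (14) forces $q_i=0$. So the LQRE is unique. □

**Proposition 1.** Let $H$ be the permutation matrix with $H_{ab}=1$ when $a$ beats $b$. Each side has payoff matrix $\Pi=AH-BH^2$. For both sides, take
$$L:=A(H-I)+B(H^2-I).$$
This generator has the uniform distribution as its stationary distribution, and $L\Pi=(A^2+AB+B^2)(H^2-H)$ is skew-symmetric. Since $Q^\sigma_\tau$ is a constant vector, (12) gives, for every $\sigma>0$,
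$$\Phi(Q)=x_1^\top L\Pi x_2+x_2^\top L\Pi x_1-\sum_\tau x_\tau^\top Lq_\tau\ge\frac c\sigma|x-x^\sigma|^2.\tag{15}$$
Thus (14) and (3) hold. Lemma 1 and examples (a) and (b) of Section 3.2 prove (ii) and (iii).

For (i), suppose that the choice probabilities converge on a path where (5) holds. Then $w_i$ converges and $w_i-q_i\to0$. Summing (15) over matches shows that every player's limit is uniform. It remains to exclude convergence to this limit.

We use Pemantle (1990, Theorem 1). Let $X_{n+1}=X_n+(F(X_n)+M_n)/(n+1)$, with $F$ smooth and $M_n$ bounded martingale differences. Suppose that $F(X^*)=0$ and that $DF(X^*)$ has an eigenvalue with positive real part. Suppose also that, near $X^*$, the conditional expectation of $(\vartheta\cdot M_n)^+$ is bounded away from zero uniformly over unit vectors $\vartheta$. Then $\mathbb P(X_n\to X^*)=0$.

Let $X_n$ consist of the assessments projected onto the plane orthogonal to $(1,1,1)$, and let $X^*=0$. On this plane, $D\phi(0)=(\sigma/3)I$, and $\Pi$ has nonzero eigenvalues $\nu,\bar\nu$ with real part $(B-A)/2$. Consider perturbations that are identical within each side and equal or opposite across sides. They give $DF(0)$ the eigenvalues $(-1\pm\sigma\nu/3)/K$. One of these has positive real part when $\sigma|A-B|>6$.

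At $X^*$, actions are independent and uniform, and $\Pi$ is invertible on the plane. So the noise has a positive definite covariance matrix there. Since the noise is bounded and its covariance is continuous, the remaining condition holds. □

## Appendix D Proof of Lemma 3

The set of games with neither property is semialgebraic, by the Tarski–Seidenberg theorem. A semialgebraic set with empty interior has a closure of measure zero. It therefore suffices to show that this set contains no nonempty open set $O$.

Suppose that it does. Almost every game has finitely many Nash equilibria (Wilson, 1971), so some game in $O$ does. Its correlated equilibria form a convex set with more than one point, so one of them is not a product distribution.

Given a distribution $\mu$, divide the actions of each type that have positive probability into *blocks*, putting two actions together when they induce the same conditional belief. Among all pairs $(v,\mu)$ with $v\in O$ and $\mu$ a non-product correlated equilibrium of $v$, choose one with the most blocks.

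We first add a small quadratic scoring rule. For each action $a$ with positive probability, add
$$t\big(2\mu(s_{-\tau}\mid a)-|\mu(\cdot\mid a)|^2\big)$$
to $v_\tau(a,s_{-\tau})$. Under a belief $\psi$, the expected addition is $t(|\psi|^2-|\psi-\mu(\cdot\mid a)|^2)$. For small $t>0$, the game stays in $O$. At its own belief, each such action is now strictly better than every action outside its block, and tied with those inside it.

If all blocks were singletons, $\mu$ would be strict and not a point mass, which is impossible in $O$. So some type $\tau$ has a block $\mathcal A$ with at least two actions. Let $\psi$ be its belief. Some other type has at least two blocks. Otherwise, the action of each other type would be independent of all the remaining actions, and $\mu$ would be a product.

Choose a block $\mathcal A_{\tau'}$ for each $\tau'\ne\tau$. Let $\zeta_{\tau'}$ be the marginal of $\mu$ conditioned on it, and let $\zeta:=\bigotimes_{\tau'\ne\tau}\zeta_{\tau'}$. At least two different $\zeta$ arise in this way, so we can arrange that $\zeta\ne\psi$. Let $a$ maximise $v_\tau(\cdot,\zeta)$ on $\mathcal A$, and let $\mu'$ be proportional to $\mu+t'\,\mathbb 1_a\otimes\zeta$ for small $t'>0$.

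For type $\tau$, only the belief at $a$ changes. It becomes a mixture of $\psi$ and $\zeta$, to which $a$ is still a best reply. For each other type $\tau'$, only the beliefs in $\mathcal A_{\tau'}$ change, and they all change by the same amount, of order $t'$. Adding constants of order $t'$ to the payoffs of these actions restores the ties among them.

For small $t'$, all strict inequalities survive and distinct beliefs remain distinct. So $\mu'$ is a non-product correlated equilibrium of a game in $O$, and it has one more block than $\mu$. This is a contradiction. □

## Appendix E Proof of Proposition 3

Let $\mu$ be a strict correlated equilibrium which is not a point mass, and let $T_\tau$ be its marginal supports. Some $T_\tau$ has at least two elements. Strictness survives small changes of $\mu$ within $\prod_\tau T_\tau$, so we may assume that $\mu$ is positive on that product.

Take $K\ge1/\varepsilon$, and introduce adaptive players $i=(\tau,a,k)$ for $a\in T_\tau$ and $1\le k\le K$. To form a match, draw $s$ from $\mu$, draw independent uniform indices $k_\tau$, and select the players $(\tau,s_\tau,k_\tau)$. Set $\lambda_{n,i}=\overline\lambda_i/(n+n_0)$, where $p_i\overline\lambda_i=(2/\varepsilon)^k$ and $n_0\ge\max_i\overline\lambda_i$. Each band contains only one value of $k$, so the population is $\varepsilon$-diverse.

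Let $U_i(Q)$ be the expected payoff vector of player $i$ when the assessment profile is $Q$. For $i=(\tau,a,k)$, let $Q^\mu_i$ be the expected payoff vector against $\mu(\cdot\mid a)$. Its unique largest entry is at $a$.

Fix a small closed ball around $Q^\mu$ in the maximum norm. As $\sigma\to\infty$, each player's probability of her own action $a$ tends to one on this ball, and the derivative of her logit rule tends to zero. Each $U_i$ is an average over groups of opponents. Hence $U$ tends to the constant $Q^\mu$ and its Lipschitz constant in the maximum norm tends to zero, uniformly in $K$.

For large $\sigma$, therefore, $U$ is a contraction of the ball with an interior fixed point $Q^\dagger$. There, each player $(\tau,a,k)$ puts probability above $2/3$ on $a$. The mean dynamics are
$$\dot Q_i=p_i\overline\lambda_iR_i(Q_i)\big(U_i(Q)-Q_i\big).$$
Their Jacobian at $Q^\dagger$ has a negative diagonal and is strictly diagonally dominant, so $Q^\dagger$ is asymptotically stable.

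We use the following case of Benaïm (1999, Theorem 7.3). Consider a bounded stochastic approximation with steps $1/(n+n_0)$, a smooth mean field and bounded martingale noise. It converges to an asymptotically stable point with positive probability if, for every $N$, it visits each neighbourhood of that point after period $N$ with positive probability.

To check this condition, suppose that the players update by (1) but always choose according to $\phi(Q_i^\dagger)$. The argument of Step 1 in Appendix A shows that their assessments then converge to $Q^\dagger$ almost surely. So there are arbitrarily long finite histories which end in any given neighbourhood of $Q^\dagger$. Each has positive probability under the actual process, because logit choice has full support. □

## Appendix F Proof of Proposition 4

(i) Let $v^\sigma_\tau(s):=p\,\pi_\tau(s)+(1-p)\pi_\tau(s_\tau,x^\sigma_{-\tau})$. Then $v^\sigma\to\pi^p$, and $x^\sigma$ is an LQRE of $v^\sigma$ with the same payoff vectors $Q^\sigma$. Keep the definition of $z_j$ in terms of $\pi$. As in Appendix C, Lemma 2 gives, for large $\sigma$ and players $i,j$ of opposite types,
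$$f_i\cdot(pz_j-q_i)+f_j\cdot(pz_i-q_j)\ge\kappa\big(2|z_i|^2+2|z_j|^2-|q_i|^2-|q_j|^2\big).$$
Taking $j$ at equilibrium gives
$$-f_i\cdot q_i\ge\kappa\big(2|z_i|^2-|q_i|^2\big).$$

Sum the first inequality over adaptive pairs with weights $p_{(i,j)}$. For each adaptive $i$, add the second with weight $p\,p_i-\sum_{j\text{ adaptive}}p_{(i,j)}$, which is nonnegative in a $p$-population. The result is (3) multiplied by $p$, so Lemma 1 applies.

(ii) For fixed $s^*$ and $p$, the map $\pi\mapsto\pi^p$ is a linear bijection. By Lemma 3, for all $\pi$ outside a closed null set, if $\pi^p$ has several correlated equilibria then it has a strict one, $\mu$, which is not a point mass.

Build the population of Appendix E from $\mu$, and add one committed player of each type. Give each original match the weight $p\,p_g$. Give the match between adaptive player $i$ and the opposite committed player the weight $(1-p)p_i$. Normalise these weights, and choose the speeds as before. This is an $\varepsilon$-diverse $p$-population.

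Its expected payoffs are those of the original population playing $v^\sigma$, and $v^\sigma\to\pi^p$. The argument of Appendix E therefore applies. With positive probability, learning converges to a limit at which two players of the same type behave differently. □
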